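# Parametric Rates for Averaged Classifiers: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Theorem 3 of Bajari, Nekipelov, Ryan and Yang (2015) asserts that a weighted average of machine learning predictions is $\sqrt n$-normal whenever the weights converge faster than $n^{-1/6}$. We show that the theorem is false as stated, so it has no proof at full strength. A LASSO with one regressor, fixed weights and penalty $n^{-1/3}$ satisfies its hypotheses and violates its conclusion. We then give a short proof of a corrected theorem with the same target, the same plug-in formula and the same rate conditions. The correction adds two assumptions. First, the weights are the conditional mean of an observed, square-integrable variable with bounded conditional variance. Second, the classifier and the weights are fitted on the averaging sample by unconstrained least squares, using the same $o(\sqrt n)$ independently trained predictors. The proof rests on a projection identity familiar from series estimation.

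# 1 Introduction

Machine learning predictions often converge slowly, and one may hope that averaging them restores standard inference. Bajari, Nekipelov, Ryan and Yang (2015), henceforth BNRY, state a general result of this kind. Their Theorem 3 is their main theoretical result, and they use it to justify normal approximations for a combined demand model.

Our goal was a simpler proof of that theorem at full strength. **This goal cannot be met, because the theorem is false.** We disprove it and then prove a corrected statement under additional assumptions.

The theorem fails in three ways. With fixed weights, a LASSO can shift the average by exactly its penalty. The average of a regression tree with one split can fluctuate at order $n^{-1/3}$, so that no constant recentering helps. Finally, if all we know about the weights is an approximation accurate to $n^{-1/4}$, no estimator is $\sqrt n$-consistent in general.

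The correction builds on BNRY's proposal to combine models by linear regression. We assume that the weights are the conditional mean of an observed variable, and we regress both that variable and the outcome on one common list of predictions. The first-order bias then cancels. With bounded conditional variances and $o(\sqrt n)$ independently trained predictions, BNRY's two rates suffice. The proof needs one identity, the Cauchy–Schwarz inequality and the classical central limit theorem. It uses neither cube-root asymptotics nor the general theory of Newey (1994) to which BNRY appeal.

The mechanisms are known. The shrinkage bias of the LASSO is analyzed by Knight and Fu (2000), and the bias of machine learning plug-in estimators by Chernozhukov et al. (2018). Our tree example applies a theorem of Banerjee and McKeague (2007), and our positive result adapts the argument of Donald and Newey (1994). Our contribution is to refute BNRY's statement under its own hypotheses and to supply a replacement with an elementary proof. We know of no earlier published correction.

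Section 2 states the claim. Section 3 gives the counterexamples and locates the error in the original argument. Section 4 proves the corrected theorem and extends it to regressors selected in sample. Section 5 concludes.

# 2 Model

Let $(d_i,x_i)$, $i=1,\dots,n$, be i.i.d. copies of $(D,X)$, where $D\in\{0,1\}$, and let $\theta(x)=E[D\mid X=x]$. Given a weight function $w$ and estimators $\widehat\theta$ and $\widehat w$, the target and the averaged classifier are

$$\alpha=E[w(X)\theta(X)],\qquad \widehat\alpha=\frac1n\sum_{i=1}^n\widehat w(x_i)\widehat\theta(x_i). \tag{1}$$

The norm $\|\cdot\|_\infty$ is the supremum over the support of $X$. Expressions such as $E[\widehat\theta(X)]$ integrate over $X$ with the fitted function held fixed.

BNRY take $\widehat\theta$ to be a regression tree, stepwise regression, random forest, support vector machine or LASSO. Their theorem displays only condition (iv) below. We also impose the conditions in the discussion preceding it, so that our refutation does not depend on omitting one.

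**ASSUMPTION 1**

*(i) $X$ has a continuously differentiable density and $\theta$ is continuous. For some $\delta>0$, $E|X|^{4+\delta}<\infty$, and $w(X)$, $\theta(X)$ and their product have finite moments of order $2+\delta$.*

*(ii) $E[\widehat w(X)]=E[w(X)]=0$.*

*(iii) $\|\widehat\theta-\theta-E[\widehat\theta(X)]+E[\theta(X)]\|_\infty=O_p(n^{-1/3})$ and $E[\widehat\theta(X)]-E[\theta(X)]=o_p(n^{-1/3})$.*

*(iv) $\|\widehat w-w\|_\infty=o_p(n^{-1/6})$.*

Condition (iii) implies $\|\widehat\theta-\theta\|_\infty=O_p(n^{-1/3})$.

**CLAIM (BNRY, Theorem 3)** *Under Assumption 1, $\sqrt n(\widehat\alpha-\alpha)\xrightarrow{d}N(0,V_\alpha)$ for some finite $V_\alpha$.*

A second clause of their theorem says that, with fixed weights, the average approaches its expectation at rate $\sqrt n$ whichever method produced the classifier.

# 3 Failure of the Parametric Rate

All our examples use one design. On $[-1,1]$, let

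$$f_X(x)=\tfrac{15}{16}(1-x^2)^2,\qquad \theta(x)=\tfrac12+\tfrac x4. \tag{2}$$

The density $f_X$, extended by zero, is continuously differentiable on the real line. We have $E[X]=0$, $E[X^2]=1/7$ and $E[XD]=1/28$. Assumption 1(i) holds for every bounded $w$.

### LASSO

Take fixed weights $\widehat w(x)=w(x)=x$. Then conditions (ii) and (iv) hold, and $\alpha=1/28$. Let $\widehat\theta(x)=\widehat\beta_0+\widehat\beta_1x$ minimize

$$\frac1{2n}\sum_{i=1}^n(d_i-\beta_0-\beta_1x_i)^2+\lambda_n|\beta_1|.$$

**THEOREM 1** *In design (2) with these weights, let $\lambda_n\ge0$ be nonrandom and $O(n^{-1/3})$. Then Assumption 1 holds, and*

$$\sqrt n(\widehat\alpha-\alpha+\lambda_n)\xrightarrow{d}N\big(0,\operatorname{Var}(XD)\big).$$

*In particular, $\sqrt n(\widehat\alpha-\alpha)\xrightarrow{p}-\infty$ if $\lambda_n=n^{-1/3}$ or $\lambda_n=\sqrt{(\log n)/n}$. Hence the Claim is false.*

*Proof:* The sample covariance and variance satisfy $s_{xd}=1/28+O_p(n^{-1/2})$ and $s_{xx}=1/7+O_p(n^{-1/2})$. With probability tending to one $s_{xd}>\lambda_n$, and then the minimizer is

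$$\widehat\beta_1=\frac{s_{xd}-\lambda_n}{s_{xx}}=\frac14+O_p(n^{-1/3}),\qquad \widehat\beta_0=\bar d-\widehat\beta_1\bar x=\frac12+O_p(n^{-1/2}).$$

The two quantities in Assumption 1(iii) equal $|\widehat\beta_1-1/4|$ and $\widehat\beta_0-1/2$, so that condition holds.

On the same event $\widehat\beta_1>0$, and the first-order condition for the slope is $n^{-1}\sum_i x_i(d_i-\widehat\theta(x_i))=\lambda_n$. Equivalently,

$$\widehat\alpha=\frac1n\sum_{i=1}^nx_id_i-\lambda_n. \tag{3}$$

The central limit theorem for $x_id_i$ gives the result. *Q.E.D.*

Even $\lambda_n=c/\sqrt n$ with $c>0$ contradicts the Claim, since the limit then has mean $-c$.

### Regression tree model

One might read BNRY's second clause as centering $\widehat\alpha$ at $E[\widehat\alpha]$ instead of $\alpha$. A tree refutes that reading. Unlike the LASSO above, this tree does not satisfy Assumption 1(iii). It is, however, one of the methods that the clause is meant to cover.

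In design (2), take the fixed mean-zero weights $h(x)=x^2-1/7$, for which $\alpha=0$. Let

$$\widehat\theta(x)=\widehat\beta_l\mathbf 1\{x\le\widehat s\}+\widehat\beta_u\mathbf 1\{x>\widehat s\}$$

be the least squares tree with one split.

We use Theorem 2.1 of Banerjee and McKeague (2007), specialized to a bounded outcome. Its hypotheses are as follows.

- The population least squares solution $(\beta_l,\beta_u,s_0)$ is unique, with $\beta_l\ne\beta_u$.
- The regression function is continuous, is continuously differentiable near $s_0$, and has nonzero derivative at $s_0$.
- Near $s_0$, the density is positive and continuously differentiable, and the conditional variance is positive and continuous.

Under these hypotheses the fitted levels are consistent and $n^{1/3}(\widehat s-s_0)\xrightarrow{d}T$. Here $T$ is a positive multiple of $\arg\max_t\{W(t)-t^2\}$ for a two-sided Brownian motion $W$, and so is nondegenerate.

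Only the first hypothesis needs a calculation. The distribution function of $X$ is $F(s)=(1+s)^3(8-9s+3s^2)/16$, and $\operatorname{Cov}(D,\mathbf 1\{X>s\})=\frac5{128}(1-s^2)^3$. A split at $s\in(-1,1)$ therefore reduces mean squared error by

$$\frac{\operatorname{Cov}(D,\mathbf 1\{X>s\})^2}{F(s)(1-F(s))}=\frac{25}{64}\cdot\frac{(1-s^2)^3}{64-33s^2+9s^4}\le\frac{25}{64^2}(1-s^2)^2,$$

with equality at $s=0$. Thus $s_0=0$ is the unique optimum, and $\beta_u-\beta_l=5/32$.

Put $H(s)=E[h(X)\mathbf 1\{X>s\}]$, so that $H(0)=0$ and $H'(0)=15/112$. The total variation of $h\widehat\theta$ on $[-1,1]$ is bounded by a constant, and the empirical distribution function is uniformly within $O_p(n^{-1/2})$ of $F$. Integration by parts gives

$$\widehat\alpha=E[h(X)\widehat\theta(X)]+O_p(n^{-1/2})=(\widehat\beta_u-\widehat\beta_l)H(\widehat s)+O_p(n^{-1/2}).$$

Hence $n^{1/3}\widehat\alpha\xrightarrow{d}\frac5{32}\cdot\frac{15}{112}\,T$. Since this limit is nondegenerate, no constants $c_n$ make $\sqrt n(\widehat\alpha-c_n)$ bounded in probability.

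### Estimated weights

The weights can cause failure even when the classifier is well behaved. Take $w(x)=x$, $\widehat w(x)=(1-n^{-1/4})x$ and $\lambda_n=0$. Assumption 1 holds, but (3) shows that $n^{1/4}(\widehat\alpha-\alpha)\xrightarrow{p}-1/28$. In general, changing the estimator does not remove this difficulty.

**THEOREM 2** *In design (2), let $m=\lceil n^{1/4}\rceil$. For $t\in[1,2]$, set $w(x)=tx$ and $\widehat w(x)=x\lfloor mt\rfloor/m$. These weights satisfy Assumption 1(i), (ii) and (iv). Let $T_n$ be any measurable function of $(d_i,x_i)_{i\le n}$ and $\widehat w$. Then $T_n-\alpha=O_p(n^{-1/2})$ fails for almost every $t$.*

*Proof:* The weights are bounded and have mean zero, and $\|\widehat w-w\|_\infty\le n^{-1/4}$. The target is $\alpha=t/28$, and the law of the data does not depend on $t$. For fixed data, $T_n$ takes at most $m+1$ values as $t$ varies. So the set of $t$ with $|T_n-t/28|\le n^{-1/3}$ has length at most $56(m+1)n^{-1/3}$.

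Let $q_n(t)=P(|T_n-t/28|\le n^{-1/3})$. Fubini's theorem gives $\int_1^2q_n(t)\,dt\to0$, and Fatou's lemma gives $\liminf_n q_n(t)=0$ for almost every $t$. But $\sqrt n$-consistency at $t$ would imply $q_n(t)\to1$. *Q.E.D.*

A correction that retains the target and the exponent $1/6$ must therefore use more about the weights than their rate of convergence.

### Decomposition of the error

Expanding the product in (1) gives

$$\widehat\alpha=\frac1n\sum_i (w\theta)(x_i)+B_n+\frac1n\sum_i\big[(\widehat w-w)(\widehat\theta-\theta)\big](x_i),$$

where

$$B_n=\frac1n\sum_i\big[w(\widehat\theta-\theta)+\theta(\widehat w-w)\big](x_i).$$

Under Assumption 1 the last average in the expansion is $o_p(n^{-1/6})O_p(n^{-1/3})=o_p(n^{-1/2})$. What the original hypotheses yield is therefore

$$\sqrt n(\widehat\alpha-\alpha-B_n)\xrightarrow{d}N\big(0,\operatorname{Var}(w(X)\theta(X))\big).$$

BNRY handle the linear terms, the second and third in their equation (14), by inequalities of the form $\sum_i v_ie_i\le(\max_i|e_i|)\sum_iv_i$. They then apply the central limit theorem to $\sum_i v_i$. The inequality fails when the $v_i$ have both signs. The valid bound contains $\sum_i|v_i|$, which has order $n$ instead of $\sqrt n$. In Theorem 1 with $\lambda_n=n^{-1/3}$, the term they assess as $O_p(n^{-1/3})$ equals $-n^{1/6}(1+o_p(1))$.

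# 4 Model Combination and Model Selection

Combining forecasts goes back to Bates and Granger (1969), and Granger and Ramanathan (1984) proposed doing so by unconstrained regression. Newey (1994) showed that the bias of a series plug-in estimator is a product of two approximation errors. Donald and Newey (1994) used this structure in the partially linear model, and theirs is the argument closest to ours. Newey and Robins (2018) study the expected conditional covariance, which differs from our target by an ordinary moment, and discuss the $K/\sqrt n$ term that appears below.

Adding a weight function as a regressor is a standard device in doubly robust and targeted estimation (Bang and Robins, 2005; van der Laan and Rubin, 2006). Chan (2013) regresses on several fitted models in a missing data problem. Product rate conditions for general learners are central to Chernozhukov et al. (2018). Ahrens et al. (2024) pair that approach with model averaging, and Gu (2026) sharpens its error bound in the partially linear model.

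In this section we replace Assumption 1 with the following.

**ASSUMPTION 2** *We observe i.i.d. copies $(d_i,z_i,x_i)$ of $(D,Z,X)$, where $D\in\{0,1\}$, $w(X)=E[Z\mid X]$, $E[Z^2]<\infty$, and $\operatorname{Var}(Z\mid X)$ is bounded. Any training data and algorithmic randomness are independent of this sample.*

Known square-integrable weights are the special case $Z=w(X)$.

### Linear combination of models

Take $K=K_n$ component predictors, fitted by any methods on the training data. Some may predict $D$, some may predict $Z$, and some may be fixed functions. Let $\widehat\theta$ and $\widehat w$ be the unconstrained least squares fits of $d_i$ and $z_i$ on all $K$ predictions. Compute (1) on the same $n$ observations.

Write $d,z,\theta,w\in\mathbb R^n$ for the vectors of sample values, and set $\varepsilon=d-\theta$ and $u=z-w$. Let $\Pi$ be the orthogonal projection onto the span of the $K$ prediction vectors, which may be collinear, and let $M=I-\Pi$. With $\|\cdot\|$ the Euclidean norm, define

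$$a_n=\|Mw\|/\sqrt n,\qquad b_n=\|M\theta\|/\sqrt n.$$

These are the smallest root mean squared errors on the sample with which a linear combination of the components approximates $w$ and $\theta$. Consequently the rates

$$a_n=o_p(n^{-1/6}),\qquad b_n=O_p(n^{-1/3}) \tag{4}$$

hold if $\widehat\theta$ and $\widehat w$ satisfy Assumption 1(iii) and (iv). They also hold if one component satisfies (iii) and one satisfies (iv), however poor the others are.

Define

$$\psi=w(X)D+\theta(X)\big(Z-w(X)\big).$$

This variable has mean $\alpha$ and finite variance, and its sample values are $\psi_i=z_id_i-u_i\varepsilon_i$. Now $n\widehat\alpha=(\Pi z)'(\Pi d)=z'd-z'Md$. Substituting $z=w+u$ and $d=\theta+\varepsilon$ in the last term gives

$$R_n:=n\widehat\alpha-\sum_{i=1}^n\psi_i=u'\Pi\varepsilon-w'M\theta-w'M\varepsilon-u'M\theta. \tag{5}$$

**THEOREM 3** *Suppose that Assumption 2 holds and that $\widehat\theta$ and $\widehat w$ are the least squares combinations above. Then*

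$$\sqrt n(\widehat\alpha-\alpha)\xrightarrow{d}N\big(0,\operatorname{Var}(\psi)\big) \tag{6}$$

*in each of the following cases.*

*(i) $K=o(\sqrt n)$ and $a_n+b_n+\sqrt n\,a_nb_n\xrightarrow{p}0$. The latter condition follows from (4).*

*(ii) The weights are known, $Z=w(X)$, and $w$ is one of the components. In this case the number and accuracy of the other components are unrestricted, and they may be fitted on the sample itself.*

*Proof:* (i) Let $\mathcal F$ be generated by the training data, the algorithmic randomness and $x_1,\dots,x_n$. Given $\mathcal F$, the objects $\Pi,w,\theta$ are fixed. The pairs $(u_i,\varepsilon_i)$ are then independent across $i$, with mean zero and with both variances at most some constant $\sigma^2$. In particular,

$$E[\|\Pi u\|^2\mid\mathcal F]=\sum_i\Pi_{ii}E[u_i^2\mid\mathcal F]\le\sigma^2K,$$

and likewise for $\varepsilon$. The Cauchy–Schwarz inequality now bounds the four terms in (5):

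$$E\big[|u'\Pi\varepsilon|\mid\mathcal F\big]\le\sigma^2K,\qquad |w'M\theta|\le n\,a_nb_n,$$

$$E\big[|w'M\varepsilon|\mid\mathcal F\big]\le\sigma\sqrt n\,a_n,\qquad E\big[|u'M\theta|\mid\mathcal F\big]\le\sigma\sqrt n\,b_n.$$

Therefore

$$E\left[\frac{|R_n|}{\sqrt n}\,\Big|\,\mathcal F\right]\le r_n:=\frac{\sigma^2K}{\sqrt n}+\sqrt n\,a_nb_n+\sigma(a_n+b_n)\xrightarrow{p}0.$$

For every $\eta>0$, Markov's inequality gives $P(|R_n|>\eta\sqrt n)\le E[\min(1,r_n/\eta)]\to0$. The central limit theorem for the i.i.d. variables $\psi_i$ yields (6).

(ii) Here $u=0$ and $Mw=0$, so $R_n=0$, and the same central limit theorem applies. *Q.E.D.*

Part (ii) is a valid form of BNRY's clause about fixed weights. The choice of classifier is irrelevant there because the normal equation for $w$ makes $\widehat\alpha$ equal to $n^{-1}\sum_iw(x_i)d_i$.

### Sharpness of the rate for the weights

In (4), $o_p(n^{-1/6})$ cannot be relaxed to $O_p(n^{-1/6})$. Use design (2) with $Z=w(X)=X$ and $h(x)=x^2-1/7$. Take the two components $\theta+n^{-1/3}h$ and $w+n^{-1/6}h$. Since $M$ annihilates both,

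$$M\theta=-n^{-1/3}Mh,\qquad Mw=-n^{-1/6}Mh,\qquad \frac{w'M\theta}{\sqrt n}=\frac{\|Mh\|^2}{n}.$$

Thus $a_n=O_p(n^{-1/6})$ and $b_n=O_p(n^{-1/3})$.

In the population, $\theta$ and $w$ are linearly independent and $h$ is orthogonal to both. The law of large numbers therefore gives $\|Mh\|^2/n\xrightarrow{p}E[h(X)^2]>0$. The other terms of (5) are still $o_p(\sqrt n)$, so the limit in (6) acquires the nonzero mean $-E[h(X)^2]$.

### Selection on the same sample

Identity (5) is algebraic, so it also holds when the regressors are chosen using the outcomes. We only need to make the bounds uniform over the possible choices, in the spirit of Belloni, Chernozhukov and Hansen (2014).

Let $S_1,\dots,S_N$ be subspaces of $\mathbb R^n$ determined by $\mathcal F$, each of dimension at most $K$. Here $N$ and $K$ are nonrandom and may grow with $n$. Select one subspace by any rule, using all the data. Fit both $d$ and $z$ on it by least squares, and define $\Pi$, $M$, $a_n$ and $b_n$ from the selected subspace. Put $L=\log(2N)$.

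**THEOREM 4** *Suppose that Assumption 2 holds, that $Z-w(X)$ is bounded, and that $\widehat\theta$ and $\widehat w$ are fitted on the selected subspace as just described. If*

$$K+L=o(\sqrt n)\quad\text{and}\quad (a_n+b_n)\sqrt L+\sqrt n\,a_nb_n\xrightarrow{p}0,$$

*then (6) holds. In particular, (4) suffices when $K=o(\sqrt n)$ and $L=O(n^{1/3})$.*

*Proof:* Condition on $\mathcal F$. Let $e$ be either $u$ or $\varepsilon$, so that its coordinates are independent, centered and bounded in absolute value by a constant $c$. The inequality of Hoeffding (1963) states that, for a fixed unit vector $v$,

$$P(|v'e|>t\mid\mathcal F)\le2\exp\big(-t^2/(2c^2)\big).$$

By a union bound, the maximum of $|v'e|$ over at most $m$ unit vectors determined by $\mathcal F$ is $O_p(\sqrt{\log(2m)})$.

Let $\Pi_j$ be the projection onto $S_j$. Apply the bound to the nonzero vectors among $(I-\Pi_j)w$ and $(I-\Pi_j)\theta$, scaled to unit length. For the selected subspace this gives

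$$|w'M\varepsilon|+|u'M\theta|\le\sqrt n\,(a_n+b_n)\,O_p(\sqrt L).$$

Next choose a maximal $1/2$-separated subset $V_j$ of the unit sphere of each nonzero $S_j$. Comparing volumes of balls of radii $1/4$ and $5/4$ shows that $|V_j|\le5^K$. Every unit vector of $S_j$ lies within $1/2$ of $V_j$, so

$$\|\Pi_je\|\le\max_{v\in V_j}|v'e|+\tfrac12\|\Pi_je\|.$$

Taking $m=5^KN$ gives $\max_j\|\Pi_je\|=O_p(\sqrt{K+L})$. Hence $|u'\Pi\varepsilon|\le\|\Pi u\|\,\|\Pi\varepsilon\|=O_p(K+L)$.

Finally, $|w'M\theta|\le n\,a_nb_n$ as before. Every term of (5) is thus $o_p(\sqrt n)$, and (6) follows. *Q.E.D.*

Several of BNRY's selection rules have this form.

- Stepwise polynomial regression of degree below $K$ has $N=K$.
- Least squares on at most $s$ of $p$ regressors, for example after LASSO selection, has $N\le(p+1)^s$.
- A tree with at most $k$ splits in $p$ coordinates has $K\le k+1$ and $N\le(kpn)^k$, since each split chooses a leaf, a coordinate and a threshold.

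In each case it remains an assumption that the selected model approximates both $w$ and $\theta$ at the stated rates.

# 5 Conclusion

Averaging a classifier does not by itself produce a parametric rate, and Theorem 3 of BNRY is false even with fixed weights. Its two exponents control the product of the estimation errors, but they leave the linear terms too large.

Under Assumption 2, fitting the classifier and the weights by least squares on the same $o(\sqrt n)$ independently trained predictions removes the first-order bias, and the same exponents then suffice. This result requires an unconstrained regression and an average taken on the sample used for that regression. We make no claim about the simplex-constrained combination in BNRY's numerical work, or about averages over a separate test sample.

# References

Ahrens, A., C. B. Hansen, M. E. Schaffer, and T. Wiemann (2024). Model averaging and double machine learning. *arXiv:2401.01645*.

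Bajari, P., D. Nekipelov, S. P. Ryan, and M. Yang (2015). Demand estimation with machine learning and model combination. *NBER Working Paper 20955*.

Banerjee, M. and I. W. McKeague (2007). Confidence sets for split points in decision trees. *The Annals of Statistics 35*(2), 543–574.

Bang, H. and J. M. Robins (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics 61*(4), 962–973.

Bates, J. M. and C. W. J. Granger (1969). The combination of forecasts. *Operational Research Quarterly 20*(4), 451–468.

Belloni, A., V. Chernozhukov, and C. Hansen (2014). Inference on treatment effects after selection among high-dimensional controls. *The Review of Economic Studies 81*(2), 608–650.

Chan, K. C. G. (2013). A simple multiply robust estimator for missing response problem. *Stat 2*(1), 143–149.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal 21*(1), C1–C68.

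Donald, S. G. and W. K. Newey (1994). Series estimation of semilinear models. *Journal of Multivariate Analysis 50*(1), 30–40.

Granger, C. W. J. and R. Ramanathan (1984). Improved methods of combining forecasts. *Journal of Forecasting 3*(2), 197–204.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. *arXiv:2607.21541*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association 58*(301), 13–30.

Knight, K. and W. Fu (2000). Asymptotics for lasso-type estimators. *The Annals of Statistics 28*(5), 1356–1378.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica 62*(6), 1349–1382.

Newey, W. K. and J. M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. *arXiv:1801.09138*.

van der Laan, M. J. and D. Rubin (2006). Targeted maximum likelihood learning. *The International Journal of Biostatistics 2*(1), Article 11.
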